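# EXACT LIMITS OF BIAS REDUCTION FOR KERNEL-SMOOTHED SAMPLES ON THE TORUS

Claude

*Autonomous unpublished manuscript*

A density estimate that averages $n$ nonnegative bumps yields a smoothed sample, with one point drawn from each bump. We determine how close this sample can come to a genuine one in total variation. The bumps may depend on the data in any way, provided that their root mean square width is at least $h\to0$ and their average fourth moment is $O(h^4)$. The densities are periodic in $d$ dimensions, are bounded away from zero, have bounded second derivatives and lie in a weighted Sobolev ball of order $\beta>\max(2,d/4)$.

The minimax distance is $2\Phi(\tau/2)-1+o(1)$, where $\tau$ is an explicit multiple of $h^2n^{(d+4)/(4\beta+2d)}$. It is attained by a smoothed empirical transformation followed by ordinary kernel smoothing. The largest undetectable bandwidth therefore falls short, by a power of $n$, of the value $n^{-1/(2\beta)}$ that corresponds to a higher-order kernel. For $d\le2$ the gap can be closed by giving up a vanishing fraction of the sample, and we find the exact price.

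The same formulas give the Le Cam deficiency of a sample observed with small additive errors. The first threshold is also the bin width below which a histogram is asymptotically sufficient.

*Key words and phrases.* Bias reduction, binning, data sharpening, deficiency, higher-order kernels, Pinsker's constant, transformation of data.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent with density $f$. When its kernel is a probability density, the ordinary kernel estimator $\hat f$ describes a randomization $Y_i=X_i+hZ_i$ of the data, and each $Y_i$ has density
$$E\hat f=f+\tfrac12h^2\Delta f+\cdots .$$
Randomizations of this kind underlie the smoothed bootstrap and some generators of synthetic data [Alishahi et al. (2026)]. The bias makes $Y_1,\ldots,Y_n$ distinguishable from a genuine sample unless $h=o(n^{-1/4})$. If $f$ has $\beta$ derivatives, a kernel of order $\beta$ has bias $O(h^\beta)$, which $n$ observations cannot detect when $h=o(n^{-1/(2\beta)})$. For $\beta>2$, however, such a kernel takes negative values and describes no randomization.

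There are several ways to lower the bias while keeping every bump nonnegative. Abramson (1982) varies the widths. Samiuddin and El-Sayyad (1990), Choi and Hall (1999) and Hall and Minnotte (2002) move the centers.

Ruppert and Cline (1994) transform the data by an estimated cdf $g$, smooth, and transform back. Their $i$th bump is the law of $g^{-1}\{g(X_i)+hZ_i\}$. If $g$ were the true cdf, the smoothed points would be an exact sample from $f$ at every bandwidth, apart from boundary effects. They proved that $k$ steps with an estimated $g$ attain the rate of a kernel of order $2k$. They also proved that, with a small final bandwidth, the estimate at a point behaves as though $g$ were known. Hössjer and Ruppert (1995) supplied the asymptotic expansion.

Those results concern one statistic. Here we ask whether the bias can be removed from *all* statistics of the smoothed sample at once, by any method. This tests the equivalence between nonnegative and higher-order kernels in its strongest form.

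Under the assumptions of Section 2, the answer has two parts. If all $n$ points must be returned, the equivalence fails. Smoothing can be hidden if and only if
$$h=o\big(n^{-(d+4)/(8\beta+4d)}\big),$$
and we find the limiting distance for every sequence $h\to0$. If a vanishing fraction of the points may be withheld and $d\le2$, the equivalence holds: smoothing can be hidden if and only if $h=o(n^{-1/(2\beta)})$. Both constructions use the feature that is characteristic of Ruppert and Cline's method, namely that the sample is moved by a smooth map estimated from that same sample.

The closest earlier work is in the comparison of experiments. Carter (2002) and Mariucci (2016) rebuild a sample from bin counts with a fixed triangular kernel, a method whose bias confines it to bin widths $o(n^{-1/4})$. Ray and Schmidt-Hieber (2018) find the order of the deficiency between density estimation and white noise for $1/2<\beta\le1$. Axelrod et al. (2022) use total variation to ask how far a sample can be enlarged. Like the last two papers, we obtain lower bounds by comparing Bayes risks. Our filter and least favorable prior are adapted from Pinsker (1980). We know of no earlier determination of the thresholds or constants given here.

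## 2. Asymptotics

Write $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $\Lambda=(-\Delta)^{1/2}$, and let $\|P-Q\|=\sup_B|P(B)-Q(B)|$. We make three assumptions.

(A1) The constants $\beta>\max(2,d/4)$, $L>0$ and $M>1$ are fixed. The class $\mathcal F$ consists of the $C^2$ densities $f\ge1/M$ on $\mathbb T$ whose derivatives of order at most 2 are bounded by $M$ and for which
$$\int(\Lambda^\beta f)^2/f\le L^2 .$$

(A2) The random vector $Z$ has a symmetric density on $\mathbb R^d$, identity covariance and $E|Z|^4\le\kappa$.

(A3) As $n\to\infty$, the bandwidth $h\to0$, and the output size $m\le n$ satisfies $\varepsilon:=1-m/n\to0$.

A *smoother with bandwidth $h$* returns $Y_i=\mu_i+hZ_i \pmod 1$, $i=1,\ldots,m$. The centers $\mu_i$ and the laws of the $Z_i$ are arbitrary measurable functions of $X_1,\ldots,X_n$ and of auxiliary randomization. Given the data and that randomization, the $Z_i$ are independent, have mean zero and satisfy
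$$m^{-1}\sum_iE|Z_i|^2\ge d,\qquad m^{-1}\sum_iE|Z_i|^4\le\kappa. \tag{2.1}$$
The average of the conditional laws of the $Y_i$ is the associated estimate of $f$. Define
$$D_n=\inf_{\text{smoothers}}\ \sup_{f\in\mathcal F}\big\|\mathcal L_f(Y_1,\ldots,Y_m)-f^{\otimes m}\big\| .$$

In a second problem the noise comes first. One observes $X_i+hZ_i\pmod1$, $i=1,\ldots,n$, where the $Z_i$ are unobserved independent copies of $Z$, and must return $m$ points. Let $\delta_n$ be the corresponding infimum over all Markov kernels. This is the Le Cam deficiency of $n$ noisy observations with respect to $m$ exact ones.

Let $v_d=(2\pi)^{-d}|S^{d-1}|$, so that $v_1=1/\pi$. Put $\Psi(\tau)=2\Phi(\tau/2)-1$ and
$$\Omega_n=\left\{\frac{(\beta+d+2)(2\beta+d)}{2v_d(\beta-2)}\,nL^2\right\}^{1/(2\beta+d)},$$
$$\tau_1^2=\frac{v_d(\beta-2)}{2(d+4)(\beta+d+2)}\,h^4\Omega_n^{d+4},\qquad \tau_2=\frac{\sqrt n\,Lh^\beta}{\beta}\left(\frac{\beta-2}{\beta\varepsilon}\right)^{\beta/2-1},$$
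with $\tau_2=\infty$ when $\varepsilon=0$. Proofs are in Section 5.

**THEOREM 2.1.** *Assume (A1)–(A3) and $\varepsilon\Omega_n^{d/2}\to0$; for example, let $m=n$. Then*
$$D_n=\Psi(\tau_1)+o(1),\qquad \delta_n=\Psi(\tau_1)+o(1).$$
*The value for $D_n$ is attained by transforming the data and then adding independent copies of $hZ$.*

**COROLLARY 2.1.** *Under (A1)–(A3) with $m=n$, each of $D_n$ and $\delta_n$ tends to $0$ if and only if $hn^{(d+4)/(8\beta+4d)}\to0$. Both tend to $1$ if this product tends to infinity.*

Withholding more points changes the power of $h$ from 2 to $\beta$.

**THEOREM 2.2.** *Assume (A1)–(A3), $d\le2$ and $\varepsilon\Omega_n^{d/2}\to\infty$. Then*
$$D_n=\Psi(\tau_2)+o(1),\qquad \delta_n=\Psi(\tau_2)+o(1).$$

**COROLLARY 2.2.** *Assume (A1), (A2), $d\le2$ and $h\to0$. There is a sequence $m\le n$ with $m/n\to1$ and $D_n\to0$ if and only if $nh^{2\beta}\to0$. The same is true of $\delta_n$.*

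In the range of Theorem 2.2, holding the distance at a fixed level in $(0,1)$ costs of the order of $n(nh^{2\beta})^{1/(\beta-2)}$ observations.

**REMARK 2.1.** The lower bounds for $D_n$ remain true if (2.1) holds with $d-o(1)$ in place of $d$, and only on an event whose probability tends to 1 uniformly over $\mathcal F$. The proof is unchanged.

Now divide $\mathbb T$ into cubes of side $H$, where $1/H$ is an integer. Let $\delta_n^{\rm bin}$ be the deficiency of the cell counts with respect to the full sample of size $n$.

**THEOREM 2.3.** *Assume (A1) and $H\to0$. Then $\delta_n^{\rm bin}\to0$ if and only if $Hn^{(d+4)/(8\beta+4d)}\to0$. Moreover, $\delta_n^{\rm bin}\ge\Psi(\tau_1)-o(1)$, with $\tau_1$ evaluated at $h^2=H^2/12$.*

## 3. Examples

The estimators of Abramson and of Ruppert and Cline, taken on the circle, are averages of nonnegative bumps, as are the data-sharpening estimators. Whenever their bumps satisfy (2.1), or its relaxation in Remark 2.1, the lower bounds apply. Further iteration, other pilot estimates and data-based bandwidths cannot evade them.

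Take $d=1$ and $\beta=4$, the smoothness used by the two-step estimator of Ruppert and Cline. Then
$$\Omega_n^9=\frac{63\pi}{4}nL^2,\qquad \tau_1^2=\frac{h^4\Omega_n^5}{35\pi},\qquad\tau_2=\frac{\sqrt n\,Lh^4}{8\varepsilon}.$$

| Method | Undetectable bandwidths |
|---|---|
| Ordinary kernel smoothing | $o(n^{-1/4})$ |
| Best smoother with $m=n$ | $o(n^{-5/36})$ |
| Best smoother with $m/n\to1$ | $o(n^{-1/8})$ |

The bandwidth $n^{-1/9}$ that is best for estimating $f$ lies above all three. For general $\beta$ and $m=n$, the familiar bandwidth $n^{-1/5}$ can be hidden exactly when $\beta>21/8$.

Prebinning is usually justified by its small effect on a particular estimator [Jones (1989)]. Theorem 2.3 says when it is harmless for every decision problem with bounded loss. For $d=1$ and $\beta=4$, a histogram with $J$ bins is asymptotically sufficient if and only if $J/n^{5/36}\to\infty$. The cell probabilities already determine $f$ to within $o(n^{-1/2})$ in $L_2$ when $J/n^{1/8}\to\infty$. Thus accurate approximation of the density does not imply sufficiency.

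## 4. Further comments

A heuristic explains the constant $\tau_1$. A standardized empirical Fourier coefficient resembles $\theta+N(0,1)$, and smoothing shrinks its mean by the fraction $\gamma=h^2|\omega|^2/2$. Multiplying it by $1+\gamma W$ leaves a mean error $\gamma(1-W)\theta$ and an excess variance $2\gamma W$. The contribution to the variance of the log likelihood ratio is
$$\gamma^2\{(1-W)^2\theta^2+2W^2\}.$$
This is the risk of a linear filter at twice the usual noise variance. Accordingly, $\tau_1^2$ is $nh^4/4$ times Pinsker's risk for estimating $\Delta f$ from $n/2$ observations. The bias can be removed only to the extent that it can be estimated.

For $d=1$, the equivalence theorem of Nussbaum (1996) suggests another route to $\delta_n$. It does not directly address $D_n$, where the form of the randomization is constrained. Our proofs use no equivalence theorem, and Theorem 2.1 includes cases with $\beta\le d/2$, where equivalence to white noise is not expected.

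The results have limits. They concern the joint law of a smoothed sample, not the estimation error of $\hat f$. The constructions use knowledge of $\mathcal F$, and we do not claim that Ruppert and Cline's own estimator attains the bounds. We do not determine the limit when $\varepsilon\asymp\Omega_n^{-d/2}$, the exact constant for binning, or the analogue of Theorem 2.2 for $d\ge3$.

## 5. Proofs

Frequencies $\omega$ lie in $2\pi\mathbb Z^d$. A Fourier multiplier, its symbol and its convolution kernel are denoted by the same letter. The exception is convolution with the law of $hZ$, which is written $K$ and has symbol $\lambda$. Constants may depend on $\beta,d,L,M,\kappa$ and on a fixed $\eta>0$. By passing to subsequences, we assume that $\tau_1$ and $\tau_2$ converge in $[0,\infty]$. Densities may vary with $n$, so that the limits are uniform over $\mathcal F$.

Taylor's theorem gives
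$$0\le1-\lambda\le\min(2,\tfrac12h^2|\omega|^2),\qquad1-\lambda=\tfrac12h^2|\omega|^2+O(h^4|\omega|^4), \tag{5.1}$$
and $\|f-Kf\|_\infty\lesssim h^2$ on $\mathcal F$. Convexity of $(u,v)\mapsto u^2/v$ gives $K\mathcal F\subset\mathcal F$. For $\varepsilon>0$,
$$\tau_1\asymp\varepsilon\Omega_n^{d/2}\xi^2,\qquad\tau_2\asymp\varepsilon\Omega_n^{d/2}\xi^\beta,\qquad\text{where }\xi=h\Omega_n/\sqrt\varepsilon. \tag{5.2}$$

We will need a pilot estimate. Given $\nu$ observations from $g\in\mathcal F$, estimate the Fourier coefficients with $|\omega|\le\nu^{1/(2\beta+d)}$. Let $p$ be the element closest to this estimate in a finite $\nu^{-1}$-net of $\mathcal F$ in $L_2$. Then $\|p-g\|_2=O_P(\nu^{-\beta/(2\beta+d)})$. Since $\mathcal F$ is bounded in $H^\beta$, interpolation gives
$$p\in\mathcal F,\qquad\|p-g\|_{H^1}=O_P\big(\nu^{-(\beta-1)/(2\beta+d)}\big). \tag{5.3}$$
The same holds if the observations have density $Ng$, for a known multiplier $N\ge1$, after dividing the coefficients by $N$.

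The first lemma reduces total variation to a calculation under known laws. Write $W_1$ for the Wasserstein distance of order 1.

**LEMMA 5.1.** *For each $n$, let $\pi_t$, $0\le t\le1$, be positive probability densities on a torus, and let $u_t$ be a vector field, both $C^1$ in $(t,x)$. Let $T_t$ be the flow of $u_t$, and put*
$$S_t=\{\partial_t\pi_t+\operatorname{div}(\pi_tu_t)\}/\pi_t .$$
*Suppose that $\tau$ is bounded. Suppose also that, uniformly in $t$, the law of $S_t$ under $\pi_t$ is within $o(1)$ in $W_1$ of a centered normal law with variance at most $\tau^2+o(1)$. Then the image $T_1\pi_0$ satisfies $\|T_1\pi_0-\pi_1\|\le\Psi(\tau)+o(1)$.*

PROOF. For a Borel set $B$, let $P(t)=\pi_t(T_tB)$. Change of variables gives $P'(t)=\int_{T_tB}S_t\pi_t$. If $N$ is standard normal and $F$ is an event of probability $p$, then $|E(N1_F)|\le I(p):=\Phi'(\Phi^{-1}(p))$. Hence $|P'|\le\tau I(P)+e_n$, where $0<e_n\to0$ does not depend on $B$.

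Let $x=|P(1)-P(0)|$. Since $I$ is symmetric and unimodal,
$$\int_{(1-x)/2}^{(1+x)/2}\frac{dp}{\tau I(p)+e_n}\le\left|\int_{P(0)}^{P(1)}\frac{dp}{\tau I(p)+e_n}\right|\le1 .$$
Now $1/I$ is the derivative of $\Phi^{-1}$, so Fatou's lemma along convergent subsequences gives $x\le\Psi(\tau)+o(1)$. The supremum of $x$ over $B$ is the required distance. □

The next lemma is a variant of the central limit theorem of Hall (1984).

**LEMMA 5.2.** *Let $x_1,\ldots,x_\nu$ be iid with law $P$, where $\nu\to\infty$. Let $\ell$ have mean zero, and let $q$ be symmetric with $\int q(x,y)\,dP(y)=0$. Suppose that*
$$\nu\int\ell^2dP=O(1),\qquad\sup_x\int q^2(x,y)\,dP(y)=O(1),$$
*and that $\|\ell\|_\infty$, $\|q\|_\infty/\nu$ and the operator norm $\|q\|_{\rm op}$ on $L_2(P)$ tend to $0$. Then*
$$S=\sum_i\ell(x_i)+\nu^{-1}\sum_{i<j}q(x_i,x_j)$$
*is within $o(1)$ in $W_1$ of $N(0,\operatorname{Var}S)$.*

PROOF. The variables $e_j=\ell(x_j)+\nu^{-1}\sum_{i<j}q(x_i,x_j)$ are martingale differences. Conditioning on $x_j$ gives
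$$\sum_jEe_j^4\lesssim\|\ell\|_\infty^2+\nu^{-1}+\nu^{-2}\|q\|_\infty^2\to0 .$$
Let $q_2$ be the iterated kernel. The conditional variances add up to
$$\nu\int\ell^2dP+\sum_i\frac{\nu-i}{\nu}\Big\{2(q\ell)(x_i)+\frac{q_2(x_i,x_i)}{\nu}\Big\}+\frac2{\nu^2}\sum_{i<j}(\nu-j)q_2(x_i,x_j).$$
This has mean $\operatorname{Var}S$ and variance $O(\|q\|_{\rm op}^2+\nu^{-1})$. A martingale array with $\sum Ee_j^4\to0$, whose summed conditional variances converge in probability to a constant, is asymptotically normal with that variance [Hall and Heyde (1980), Corollary 3.1]. Apply this along subsequences. Bounded second moments give convergence in $W_1$. □

**LEMMA 5.3.** *Let $\mu$ be bounded and uniformly continuous on $\mathbb R^d$, and let $\Omega\to\infty$. If $N$ has symbol $\{\mu(\omega/\Omega)+o(1)\}|\omega|^\beta$, uniformly in $\omega$, then*
$$\sup_{f\in\mathcal F}\int(Nf)^2/f\le L^2\|\mu\|_\infty^2+o(1).$$

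PROOF. Let $N_0$ have symbol $\mu(\omega/\Omega)$. Its commutator with multiplication by a fixed character $e^{i\omega_0\cdot x}$ has $L_2$ operator norm $o(1)$. The functions $f^{-1/2}$ form a relatively compact subset of $C(\mathbb T)$, so the same holds for its commutator with $f^{-1/2}$, uniformly over $\mathcal F$. Therefore
$$\|f^{-1/2}Nf\|_2\le\|\mu\|_\infty\|f^{-1/2}\Lambda^\beta f\|_2+o(1)\|\Lambda^\beta f\|_2 .\qquad\square$$

We now construct the first transformation. Let
$$G=\sum_{j=1}^k(I-K)^j,\qquad k=\lceil\beta/2\rceil,$$
so that $K(I+G)=I-(I-K)^{k+1}$. This is the familiar "twicing" expansion of $K^{-1}$. The operator $G$ is bounded on $C^2$, and $\|Gg\|_\infty\lesssim h^2$ on $\mathcal F$. Its symbol satisfies $0\le G\lesssim h^2|\omega|^2$ and $G=\frac12h^2|\omega|^2+O(h^4|\omega|^4)$. The transport below is an empirical version of the flow of Moser (1965).

**LEMMA 5.4.** *Let $\nu\to\infty$, and suppose that $\tau_1(\nu)$, the value of $\tau_1$ with $\nu$ in place of $n$, is bounded. For each $p\in\mathcal F$ there is a map $T^p$ of $\mathbb T^\nu$ such that*
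$$\big\|T^pg^{\otimes\nu}-\{(I+G)g\}^{\otimes\nu}\big\|\le\Psi(\tau_1(\nu))+o(1)$$
*whenever $g\in\mathcal F$ and $(1+\sqrt\nu h^2)\|p-g\|_{H^1}\to0$.*

PROOF. Write $\Omega=\Omega_\nu$, so that $h^2\Omega^{2+d/2}=O(1)$ and $h\Omega\to0$. Put
$$W=\big(1-|\omega/\Omega|^{\beta-2}\big)_+,\qquad R_t=\frac{WG}{1+tG},\qquad V_t=-\nabla\Delta^{-1}R_t,$$
and let $g_t=(I+tG)g$ and $p_t=(I+tG)p$. These last two are densities bounded away from zero for large $n$. Let $T^p$ be the time-one map of
$$\dot x_i=\frac1{(\nu-1)\,p_t(x_i)}\sum_jV_t(x_i-x_j). \tag{5.4}$$
The trigonometric polynomial $V_t$ is odd, so the term $j=i$ vanishes. All the points are carried by one data-dependent diffeomorphism of $\mathbb T$.

Apply Lemma 5.1 with $\pi_t=g_t^{\otimes\nu}$. With $r=g_t/p_t$,
$$S_t=\sum_i\frac{Gg(x_i)}{g_t(x_i)}+\frac1{\nu-1}\sum_{i\ne j}U_r(x_i,x_j),\qquad U_r(x,y)=\frac{\operatorname{div}_x\{r(x)V_t(x-y)\}}{g_t(x)} .$$
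The kernel $U_r$ is linear in $r$, and it has mean zero in $x$ for each $y$.

First replace $r$ by 1, so that $U_1(x,y)=-R_t(x-y)/g_t(x)$. The linear term of the Hoeffding decomposition is then $\sum_i\ell(x_i)$, where $\ell=(I-W)Gg/g_t$. Uniformly in $\omega$,
$$(1-W)G=\tfrac12h^2\Omega^{2-\beta}\{\min(1,|\omega/\Omega|^{2-\beta})+o(1)\}|\omega|^\beta .$$
By Lemma 5.3, the variance of the linear term is at most
$$\{\tfrac14+o(1)\}\,\nu h^4L^2\Omega^{4-2\beta}. \tag{5.5}$$

The degenerate term has variance at most $\{2+o(1)\}\iint R_t^2(x-y)g_t(y)/g_t(x)\,dx\,dy$. Each fixed Fourier coefficient of the probability density $R_t^2/\|R_t\|_2^2$ tends to 1, so this density is an approximate identity. The bound therefore equals
$$\{\tfrac12+o(1)\}\,h^4\sum_\omega|\omega|^4W^2(\omega). \tag{5.6}$$
By Riemann approximation,
$$\sum_\omega|\omega|^4W^2(\omega)\sim\frac{2v_d(\beta-2)^2\,\Omega^{d+4}}{(d+4)(\beta+d+2)(2\beta+d)} .$$
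Inserting the definition of $\Omega_\nu$ shows that (5.5) and (5.6) add up to $\tau_1^2(\nu)+o(1)$.

Lemma 5.2 applies, because $\|R_t\|_2=O(1)$ and
$$\|\ell\|_\infty\lesssim h^2+\|W\|_2\|Gg\|_2\lesssim h^2\Omega^{d/2}\to0,\quad\max_\omega|R_t(\omega)|\lesssim h^2\Omega^2\to0,\quad\sup_x|R_t(x)|\lesssim\Omega^{d/2}=o(\nu).$$

It remains to show that the contribution of $U_{r-1}$ is negligible in $L_2$. We have $\|r-1\|_{H^1}\lesssim\|p-g\|_{H^1}$. Also $\|r-1\|_{C^1}\to0$, because $\mathcal F$ is relatively compact in $C^1$. The degenerate part thus has standard deviation $O(\|r-1\|_{C^1}\|R_t\|_2)=o(1)$.

For the linear part, write $V_t*g_t=J+J'$, where
$$J=-\nabla\Delta^{-1}Gg,\qquad J'=\nabla\Delta^{-1}(I-W)Gg .$$
The kernel of $\nabla\Delta^{-1}$ is integrable, so $J$ and $\operatorname{div}J$ are uniformly $O(h^2)$. By (5.5), $J'$ and $\operatorname{div}J'$ are $O(\nu^{-1/2})$ in $L_2$. Hence
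$$\sqrt\nu\,\|\operatorname{div}\{(r-1)V_t*g_t\}\|_2\lesssim\sqrt\nu h^2\|r-1\|_{H^1}+\|r-1\|_{C^1}\to0 .$$
Lemma 5.1 completes the proof. □

**PROOF OF THE UPPER BOUNDS IN THEOREM 2.1.** We may assume that $\tau_1$ is bounded and, since outputs can be discarded, that $m=n$. Then $\sqrt nh^2\lesssim n^{(\beta-2)/(2\beta+d)}$. By (5.3), a pilot based on at least $\lfloor n/\log n\rfloor$ observations meets the condition of Lemma 5.4 in probability.

We use two blocks, in the manner of Nussbaum (1996). Split a sample from $g\in\mathcal F$ into a small block of size $n_0=\lfloor n/\log n\rfloor$ and a large block. Transform the small block, using a pilot from the large one. Since $\tau_1(n_0)\to0$, the joint law of the two blocks is now within $o(1)$ of
$$\{(I+G)g\}^{\otimes n_0}\otimes g^{\otimes(n-n_0)} .$$
Next transform the large block, using a pilot computed from the transformed small block. The result is within $\Psi(\tau_1)+o(1)$ of $\{(I+G)g\}^{\otimes n}$.

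For $D_n$, take $g=f$ and then add the noise. For $\delta_n$, take $g=Kf$. In both cases the output is within $\Psi(\tau_1)+o(1)$ of a sample from $f-(I-K)^{k+1}f$. By (5.1) and the Hellinger bound for products, the distance from that sample to $f^{\otimes n}$ is at most
$$C\sqrt n\,\|(I-K)^{k+1}f\|_2\lesssim\sqrt nh^\beta\asymp\tau_1(h\Omega_n)^{\beta-2}\to0 .\qquad\square$$

The second transformation moves information from the withheld points to the retained ones. It imitates the orthogonal transformation that concentrates the mean of two normal variables in one of them.

**PROOF OF THE UPPER BOUNDS IN THEOREM 2.2.** We may assume that $\tau_2$ is bounded. Put $\Omega=\sqrt\varepsilon/h$. By (5.2), $\Omega/\Omega_n\to\infty$.

Fix $\eta\in(0,1/2)$. Of the $n-m$ spare observations from $g\in\mathcal F$, use $\lceil\eta(n-m)/4\rceil$ for a pilot $p$. Call the others $y_1,\ldots,y_{n_1}$, and call the retained observations $x_1,\ldots,x_m$. For large $n$,
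$$(1-\eta/2)\varepsilon\le\vartheta:=n_1/m\le2\varepsilon .$$

Let $\chi:\mathbb R^d\to[0,1]$ be radial, Lipschitz, compactly supported and equal to 1 on $\{|u|\le1/\eta\}$. On the support of $\chi(\cdot/\Omega)$ we have $\lambda\to1$ and $|\nabla\lambda|\le h^2|\omega|$. Define the symbols
$$A=1+\chi(\omega/\Omega)\min\{\lambda^{-1}-1,(1-\eta)\varepsilon/2\},\qquad c=1-\{1-(A^2-1)/\vartheta\}^{1/2} .$$
The expression under the root exceeds $\eta/3$ for large $n$. Hence $0\le c<1$, $c\lesssim|\omega/\Omega|^2$, $c$ has Lipschitz constant $O(1/\Omega)$, and $c$ vanishes outside a ball of radius $O(\Omega)$. Put
$$B_t=1-tc,\qquad A_t=\{1+\vartheta(1-B_t^2)\}^{1/2},\qquad R_t=c/A_t,\qquad V_t=-\nabla\Delta^{-1}R_t .$$
Then $A_0=B_0=1$ and $A_1=A$, while
$$\partial_tA_t=\vartheta R_tB_t,\qquad\partial_tB_t=-R_tA_t. \tag{5.7}$$

Since $d\le2$ and $\beta>2$, the Fourier coefficients $g_\omega$ satisfy $\sum|\omega||g_\omega|\le C$ on $\mathcal F$. So $a=A_tg$ and $b=B_tg$ are bounded in $C^1$ and are uniformly within $C/\Omega$ of $g$. In particular they are densities bounded away from zero. The same holds for $A_tp$ and $B_tp$. Move the points by
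$$\dot x_i=\frac{\sum_jV_t(x_i-y_j)}{m\,(A_tp)(x_i)},\qquad\dot y_j=-\frac{\sum_iV_t(y_j-x_i)}{m\,(B_tp)(y_j)} .$$

Apply Lemma 5.1 with $\pi_t=a^{\otimes m}\otimes b^{\otimes n_1}$. Write $r_a=a/A_tp$ and $r_b=b/B_tp$. Then
$$S_t=\sum_i\frac{\partial_ta}{a}(x_i)+\sum_j\frac{\partial_tb}{b}(y_j)+\frac1m\sum_{i,j}U(x_i,y_j),$$
where
$$U(x,y)=\frac{\operatorname{div}_x\{r_a(x)V_t(x-y)\}}{a(x)}-\frac{\operatorname{div}_y\{r_b(y)V_t(y-x)\}}{b(y)} .$$

By (5.7), the Hoeffding projections of $S_t$ on a single $x_i$ and a single $y_j$ are
$$\vartheta\operatorname{div}\{(r_a-1)V_t*b\}/a\qquad\text{and}\qquad-\operatorname{div}\{(r_b-1)V_t*a\}/b .$$
Both convolutions are $O(\Omega^{-2})$ in $H^{\beta-1}$, and for $d\le2$ multiplication by an element of $H^{\beta-1}$ is bounded on $H^1$. By (5.3), the linear terms have total variance at most
$$Cn_1\Omega^{-4}\|p-g\|_{H^1}^2=O_P\big(n^{(d+2)/(2\beta+d)}\Omega^{-4}\big)=O_P(\Omega_n^{d+2}\Omega^{-4})=o_P(1).$$

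In the degenerate term, the two leading parts of $U$ nearly cancel:
$$|U(x,y)|\le|R_t(x-y)|\left|\frac1{A_tp(x)}-\frac1{B_tp(y)}\right|+C|V_t(x-y)| .$$
The difference of reciprocals is $O(|x-y|+\Omega^{-1})$, where $|\cdot|$ is distance on $\mathbb T$. With $e_l$ the coordinate vectors, Parseval's identity gives
$$\int|x|^2R_t^2(x)\,dx\lesssim\sum_{l=1}^d\sum_\omega|R_t(\omega+2\pi e_l)-R_t(\omega)|^2\lesssim\Omega^{d-2}.$$
It also gives $\Omega^{-2}\|R_t\|_2^2+\|V_t\|_2^2\lesssim\Omega^{d-2}$. The degenerate term therefore has variance $O(\vartheta\Omega^{d-2})=o(1)$. By Lemma 5.1 with $\tau=0$, the transformed $x_i$ are within $o(1)$ of $(Ag)^{\otimes m}$.

As before, both problems now yield a sample from $KAf$, up to $o(1)$. The symbol $1-\lambda A$ vanishes for $|\omega|\le\Omega/2$. By (5.1) it equals $\frac12\varepsilon\Omega^{-\beta}\{\mu(\omega/\Omega)+o(1)\}|\omega|^\beta$ uniformly in $\omega$, where
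$$\mu(u)=\{|u|^2-\chi(u)\min(|u|^2,1-\eta)\}\,|u|^{-\beta}.$$
Lemma 5.3 gives
$$m\int(f-KAf)^2/f\le\tfrac14n\varepsilon^2\Omega^{-2\beta}L^2\|\mu\|_\infty^2+o(1). \tag{5.8}$$
Also $\|f-KAf\|_\infty\to0$. Apply Lemma 5.1 with $u_t=0$ to the $m$-fold products of the densities on the segment from $KAf$ to $f$, and use Lemma 5.2 with $q=0$. The distance to $f^{\otimes m}$ is at most $\Psi$ of the square root of (5.8), plus $o(1)$.

As $\eta\to0$,
$$\|\mu\|_\infty\to\max_{u>0}\frac{u^2-1}{u^\beta}=\frac2\beta\Big(\frac{\beta-2}\beta\Big)^{\beta/2-1},$$
the maximum being at $u_*=\{\beta/(\beta-2)\}^{1/2}$. With this value the main term of (5.8) is $\tau_2^2$. A diagonal choice of $\eta$ finishes the proof. □

All the lower bounds come from the next lemma. Let $\Omega\to\infty$, and fix an annulus of frequencies on which $|\omega|\asymp\Omega$. Let $\phi_j$ run through the functions $\sqrt2\cos(\omega\cdot x)$ and $\sqrt2\sin(\omega\cdot x)$, one pair for each pair $\pm\omega$ in the annulus. Let $\omega_j$ be the frequency of $\phi_j$, and put
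$$\gamma=h^2\Omega^2,\qquad\gamma_j=\tfrac12(h^2|\omega_j|^2-\varepsilon).$$

**LEMMA 5.5.** *Let $s_j>0$ be uniformly bounded and depend only on $|\omega_j|$. Suppose that $\gamma_j\asymp\gamma\to0$ and that, for some $\eta>0$,*
$$\sum_j|\omega_j|^{2\beta}s_j\le(1-\eta)nL^2,\qquad\sum_j\frac{2\gamma_j^2s_j}{s_j+2}\to\sigma^2\in(0,\infty).$$
*Then $D_n$ and $\delta_n$ are at least $\Psi(\sigma)-o(1)$. So is $\delta_n^{\rm bin}$ when $m=n$ and $h^2=H^2/12$.*

PROOF. Put $\Sigma=\sum s_j$ and $w_j=\gamma_j/(s_j+2)$. The hypotheses give $\varepsilon=O(\gamma)$ and
$$\gamma^{-2}\asymp\Sigma\lesssim\min(\Omega^d,n\Omega^{-2\beta})\le n^{d/(2\beta+d)} .$$
Since $\beta>d/4$, it follows that
$$\gamma\Sigma^2/n\to0. \tag{5.9}$$

*Step 1: the prior.* Let the $\theta_j$ be independent $N(0,s_j)$ variables, and put $g_\theta=n^{-1/2}\sum\theta_j\phi_j$. By Bernstein's inequality, the supremum of such a polynomial is at most twice its maximum over a grid of $O(\Omega^d)$ points. Hence
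$$P(\|g_\theta\|_\infty>x)\le C\Omega^d\exp(-x^2n/C\Sigma). \tag{5.10}$$
This remains true if the $\theta_j$ are multiplied by bounded constants. It implies $\|g_\theta\|_{C^2}=O_P(\Omega^{2-\beta}\sqrt{\log\Omega})=o_P(1)$. Also, $\sum|\omega_j|^{2\beta}\theta_j^2$ is $1+o_P(1)$ times its mean. Thus $1+g_\theta\in\mathcal F$ with probability tending to 1.

To have a density for every $\theta$, set $f_\theta=1+\psi(g_\theta)-\int\psi(g_\theta)$. Here $\psi$ is smooth, $|\psi|\le1/4$, $|\psi'|\le1$, and $\psi(x)=x$ for $|x|\le1/8$.

Let the input be $n$ observations from $f_{\lambda\theta}$, where $(\lambda\theta)_j=\lambda_j\theta_j$. For $D_n$ take $\lambda_j=1$, and for $\delta_n$ take $\lambda_j=\lambda(\omega_j)$. Except on a set of $\theta$ of vanishing probability, this is the correct input law for the density $f_\theta\in\mathcal F$.

For binned data, record the cell centers and take $\lambda_j=\prod_l\sin(H\omega_{jl}/2)/(H\omega_{jl}/2)$. Integrals that concern the input then become averages over the centers, for which the $\phi_j$ remain orthonormal because $H\Omega\to0$. In both the noisy and the binned case,
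$$2(1-\lambda_j)=h^2|\omega_j|^2+O(\gamma^2),$$
and the two are treated identically below.

*Step 2: the test statistic.* For a list of $\nu$ points $x_i$, put $z_j=\sqrt n\,\nu^{-1}\sum_i\phi_j(x_i)$. Define
$$Q(\theta,z)=\sum_jw_j\{s_j(z_j-\theta_j)^2-2\theta_j(z_j-\theta_j)\}.$$
Suppose that the points are iid from $f_{\lambda\theta}$, that $\nu\in\{m,n\}$, and that $c_j=1+O(\gamma)$ is the same for each cosine and its sine. We claim that
$$Q(\theta,cz)-\sum_jw_js_j\{c_j^2n/\nu-2(c_j\lambda_j-1)\}\to_DN(0,\sigma^2). \tag{5.11}$$

Condition on $\theta$, with $\|g_{\lambda\theta}\|_\infty=o(1)$. Write $\bar z_j=z_j-\lambda_j\theta_j$ and $b_j=c_j\lambda_j-1=O(\gamma)$. Then
$$Q(\theta,cz)=\sum w_js_jc_j^2\bar z_j^2+2\sum w_jc_j(s_jb_j-1)\theta_j\bar z_j+\sum w_j(s_jb_j^2-2b_j)\theta_j^2 .$$
The last sum is $-2\sum w_js_jb_j+o_P(1)$. Expand the first sum over pairs of observations. Because $\cos^2+\sin^2=1$, its diagonal terms total
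$$(n/\nu)\sum w_js_jc_j^2+O_P(\gamma\Sigma/\sqrt n),$$
and the error tends to zero.

What remains has the form of Lemma 5.2. Its kernel satisfies $\|q\|_{\rm op}\lesssim\gamma$, $\|q\|_\infty\lesssim\gamma\Sigma=o(n)$ and $\sup_x\int q^2dP\lesssim\sum w_j^2s_j^2=O(1)$. Its linear term satisfies $\|\ell\|_\infty=o_P(1)$ by (5.10). The covariance matrix of the $\phi_j$ is $I+o(1)$ in operator norm. So the conditional variance is
$$2\sum w_j^2s_j^2+4\sum w_j^2\theta_j^2+o_P(1)=2\sum w_j^2s_j(s_j+2)+o_P(1)=\sigma^2+o_P(1).$$
This proves (5.11).

For a genuine sample of size $m$, take $c_j=\lambda_j=1$. The center in (5.11) is then $a_0+o(1)$, where
$$a_0=(1+\varepsilon)\sum w_js_j .$$
Note also that
$$\sum w_js_j(1+h^2|\omega_j|^2)=a_0+\sigma^2+o(1). \tag{5.12}$$

*Step 3: a bound for every procedure.* Let $y$ be the vector $z$ computed from the input. Put
$$v_j=\frac{s_j}{1+\lambda_j^2s_j},\qquad\bar\theta_j=v_j\lambda_jy_j,\qquad z_j^*=\frac{s_j+1}{s_j}\,\bar\theta_j .$$
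Thus $z^*_j=c_jy_j$ with $c_j=1+O(\gamma)$, and $c_j=1$ if $\lambda_j=1$.

Write the vector $z$ computed from the output as $z^*+u$, and let $\|u\|_*^2=\sum w_js_ju_j^2$. Given the input, $u$ is independent of $\theta$. Direct expansion gives
$$Q(\theta,z^*+u)-Q(\theta,z^*)=\|u\|_*^2-2F,\qquad F=\sum_jk_j(\theta_j-\bar\theta_j), \tag{5.13}$$
where $k_j=w_j(s_j+1)u_j$. We show that $F=\|u\|_*\,o_P(1)$.

The $j$th partial derivative of the log posterior density is $-(\theta_j-\bar\theta_j)/v_j+\rho_j$, where
$$\rho_j=\sum_i\partial_{\theta_j}\log f_{\lambda\theta}(x_i)-\lambda_jy_j+\lambda_j^2\theta_j .$$
If $\|g_{\lambda\theta}\|_\infty\le1/8$, then
$$\rho_j=\lambda_jn^{-1/2}\sum_i\phi_j(x_i)\{1/f_{\lambda\theta}(x_i)-1\}+\lambda_j^2\theta_j .$$
Given $\theta$, this has mean zero and variance at most $4\|g_{\lambda\theta}\|_2^2$. Otherwise $\rho_j^2\lesssim n+\theta_j^2$, and by (5.10) this case has probability smaller than any power of $1/n$. Hence
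$$E\sum_jv_j\rho_j^2\lesssim\Sigma^2/n .$$

Let $E'$ denote expectation given the input and $u$, and let $V=\sum k_j^2v_j$. Integration by parts in the posterior, followed by the Cauchy–Schwarz inequality, gives
$$E'F^2=V+E'\Big(F\sum k_jv_j\rho_j\Big)\le V+\tfrac12E'F^2+\tfrac12V\,E'\sum v_j\rho_j^2 .$$
Since $V\lesssim\gamma\|u\|_*^2$, (5.9) gives
$$E(F^2/\|u\|_*^2)\lesssim\gamma(1+\Sigma^2/n)\to0,$$
with the ratio read as 0 when $u=0$. Thus (5.13) becomes
$$Q(\theta,z^*+u)\ge Q(\theta,z^*)+\{\|u\|_*-o_P(1)\}^2-o_P(1). \tag{5.14}$$

*Step 4: noisy or binned input.* Here
$$c_j^2-2(c_j\lambda_j-1)=1+2(1-\lambda_j)+O(\gamma^2)=1+h^2|\omega_j|^2+O(\gamma^2).$$
By (5.11) and (5.12), $Q(\theta,z^*)-a_0\to_DN(\sigma^2,\sigma^2)$. Consider the event
$$B_\theta=\{Q(\theta,z)\le a_0+\sigma^2/2\}.$$
Averaged over $\theta$, its probability tends to $\Phi(\sigma/2)$ for a genuine sample. By (5.14), its probability is at most $\Phi(-\sigma/2)+o(1)$ for the output of any procedure. This proves the bounds for $\delta_n$ and $\delta_n^{\rm bin}$.

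*Step 5: smoothers.* Now $z^*=y$, and the center of $Q(\theta,z^*)$ is $\sum w_js_j$. We show that the independent draws from the bumps supply the rest of (5.12).

Let $\varphi(x)$ be the vector with entries $(w_js_j)^{1/2}\phi_j(x)$, so that $|\varphi|^2=\sum w_js_j\asymp1/\gamma$. For output points $Y_i$, let
$$\Gamma=m^{-1}\sum_i\varphi(Y_i)\varphi(Y_i)^{\mathsf T}.$$
Whenever the $Y_i$ are independent, $E\|\Gamma-E\Gamma\|_{\rm op}^2\le|\varphi|^4/m\lesssim\Sigma/n$, as one sees from the Frobenius norm. For a genuine sample, $\|E\Gamma\|_{\rm op}\lesssim\gamma$. Put $t_n=(\gamma^2+\Sigma/n)^{1/4}\to0$, and add the requirement $\|\Gamma\|_{\rm op}\le t_n$ to $B_\theta$. The limiting probability for a genuine sample is unchanged.

For a smoother, condition on the data and the auxiliary randomization. If $\|E\Gamma\|_{\rm op}>2t_n$, the new requirement fails with conditional probability tending to 1, uniformly. So assume that $\|E\Gamma\|_{\rm op}\le2t_n$.

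We have $\|u\|_*=|\bar u+\zeta|$, where $\bar u$ is conditionally fixed and
$$\zeta=\sum_i\zeta_i,\qquad\zeta_i=\sqrt n\,m^{-1}\{\varphi(Y_i)-E\varphi(Y_i)\}.$$
The covariance matrix $\mathcal C$ of $\zeta$ satisfies $\|\mathcal C\|_{\rm op}\lesssim t_n$. With $Z_i'$ an independent copy of $Z_i$,
$$\operatorname{tr}\mathcal C=\frac n{m^2}\sum_i\sum_jw_js_j\,E\big[1-\cos\{h\omega_j\cdot(Z_i-Z_i')\}\big].$$
The symmetry of the lattice gives $\sum w_js_j(\omega_j\cdot x)^2=d^{-1}|x|^2\sum w_js_j|\omega_j|^2$. Using (2.1) and $x^2/2-x^4/24\le1-\cos x\le x^2/2$, we obtain
$$\sum_jw_js_jh^2|\omega_j|^2-o(1)\le\operatorname{tr}\mathcal C=O(1).$$

Furthermore,
$$\operatorname{Var}|\zeta|^2\le\sum_iE|\zeta_i|^4+2\operatorname{tr}\mathcal C^2\lesssim\{(n\gamma)^{-1}+t_n\}\operatorname{tr}\mathcal C\to0 .$$
For $\bar u\ne0$ we also have $|\bar u|^2+2\bar u\cdot\zeta\ge-(\bar u\cdot\zeta)^2/|\bar u|^2=-O_P(t_n)$. Therefore
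$$\|u\|_*^2\ge\sum w_js_jh^2|\omega_j|^2-o_P(1).$$
By (5.11), (5.12) and (5.14), the output lies in $B_\theta$ with probability at most $\Phi(-\sigma/2)+o(1)$. This proves the bound for $D_n$. □

**PROOF OF THE LOWER BOUNDS IN THEOREMS 2.1–2.3.** Nothing is needed when the relevant $\tau$ tends to 0. There are three other cases.

(i) Suppose that $\varepsilon\Omega_n^{d/2}\to0$ and $\tau_1\to\tau\in(0,\infty)$. Take $\Omega=\Omega_n$ and
$$s_j=2(1-2\eta)\big(|\omega_j/\Omega|^{2-\beta}-1\big),\qquad\eta\Omega\le|\omega_j|<\Omega .$$
Here $\gamma\asymp\Omega^{-d/2}$ and $\varepsilon=o(\gamma)$. At $\eta=0$, the integrals approximating the two sums in Lemma 5.5 are
$$2v_d\Omega^{2\beta+d}\int_0^1r^{2\beta+d-1}(r^{2-\beta}-1)\,dr=nL^2,\qquad\tfrac12v_dh^4\Omega^{d+4}\int_0^1r^{d+3}(1-r^{\beta-2})\,dr=\tau_1^2 .$$
So the lemma applies for each small $\eta>0$, and $\sigma\to\tau$ as $\eta\to0$.

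(ii) Suppose that $\varepsilon\Omega_n^{d/2}\to\infty$ and $\tau_2\to\tau\in(0,\infty)$. Take $\Omega=\sqrt\varepsilon/h$ and the annulus $u_*\Omega\le|\omega|\le(1+\eta)u_*\Omega$. Let $s_j=s$ be constant, with $s\sum|\omega_j|^{2\beta}=(1-\eta)nL^2$. By (5.2), $s\asymp(\Omega_n/\Omega)^{2\beta+d}\to0$. Hence
$$\sum\frac{2\gamma_j^2s}{s+2}\sim s\sum\gamma_j^2=\{1+O(\eta)\}\tau_2^2 .$$
Apply the lemma along subsequences, and let $\eta\to0$.

(iii) By (5.2), in every remaining case both $\tau_1$ and $\tau_2$ tend to infinity. Take
$$\Omega=\max\big[\sqrt\varepsilon/h,\ \min\{\Omega_n,\,h^{-4/(d+4)}\log(1/h)\}\big]$$
and the annulus $2\Omega\le|\omega|\le3\Omega$. Then $\Omega\to\infty$ and $\gamma_j\asymp\gamma\to0$. For a suitable $C$, every constant $s\le\min(1,n\Omega^{-2\beta-d}/C)$ satisfies the first inequality of the lemma. At the largest such $s$, the second sum has order
$$\min(h^4\Omega^{d+4},\,nh^4\Omega^{4-2\beta})\gtrsim\min\{\tau_1^2,\tau_2^2,\log(1/h)\}\to\infty .$$
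Reducing $s$ produces any prescribed $\sigma$, so the distance tends to 1. □

**PROOF OF THE UPPER BOUND IN THEOREM 2.3.** List the cell centers in random order, each as often as its count. To each add an independent copy of $HZ'$, where the coordinates of $Z'$ are independent with density proportional to $\{\sin(\pi x/6)/x\}^6$. This law has a finite fourth moment, and its characteristic function vanishes outside $(-\pi,\pi)^d$. Let $\mathcal Bf$ be the density of the resulting points.

Let $K$ be convolution with the law of $H(U+Z')$, where $U$ is uniform on $[-\frac12,\frac12]^d$. This is a kernel of the form (A2) with $h\asymp H$. The linear operators $\mathcal B$ and $K$ agree on trigonometric polynomials with frequencies in $(-\pi/H,\pi/H)^d$, because no aliasing occurs there. Both are Markov operators that preserve the uniform law, so both are contractions of $L_2$. It follows that $\|\mathcal Bf-Kf\|_2\lesssim H^\beta$ on $\mathcal F$, and hence
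$$\delta_n^{\rm bin}\le\delta_n+C\sqrt nH^\beta .$$
Both terms tend to zero when $Hn^{(d+4)/(8\beta+4d)}\to0$. □

**PROOF OF THE COROLLARIES.** Corollary 2.1 is immediate from Theorem 2.1. If $nh^{2\beta}\to0$, let $\varepsilon\to0$ so slowly that $\tau_2\to0$ and $\varepsilon\Omega_n^{d/2}\to\infty$, and apply Theorem 2.2. If instead $nh^{2\beta}$ stays away from zero along a subsequence, then $\tau_1$ and $\tau_2$ tend to infinity along it for every $\varepsilon\to0$, because $\beta>2$. Case (iii) then applies. □
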